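# Partially ordered soft constraints and conditional preferences: an exponential lower bound for invertible semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domshlak, Rossi, Venable and Walsh approximate acyclic CP-nets by soft constraints over totally ordered semirings, and propose partially ordered semirings as a way to do better. We show that in the worst case this gains almost nothing, if the semiring is invertible. This class contains the fuzzy, weighted and probabilistic semirings and all their products. For every $\varepsilon>0$ we give binary acyclic CP-nets, with $n$ features and constant in-degree, in which an exponentially small fraction of the pairs of outcomes is comparable. Yet every information preserving approximation of size $2^{o(n)}$ over an invertible semiring strictly orders a $1-\varepsilon$ fraction of the pairs. With in-degree two, it still orders a constant fraction. The bound needs no complexity assumption and allows infinite semirings. It fails for in-degree one, and it fails without invertibility.

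## 1 Introduction and Motivation

A CP-net induces a partial order on outcomes, and comparing two outcomes in this order is NP-hard [Boutilier et al., 2004]. Domshlak et al. [2003] therefore translate an acyclic CP-net into soft constraints. Their *min+* translation keeps every preference of the net, and it lets these preferences be handled together with other constraints. However, it also orders or ties every pair that the user left incomparable. They close by proposing to improve the approximation with partially ordered semirings.

The hardness of comparison does not settle this proposal. It concerns exact answers, so it leaves room for a translation that is right on nearly all pairs. It also says nothing about translations that are expensive to compute, or whose semiring operations are expensive. For example, one could take *all* utility functions that respect the net and are sums of terms on at most $\sqrt n$ features, and order a pair only when they all agree. This is a soft constraint problem over an infinite product of weighted semirings.

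We prove that such schemes can be wrong on nearly all pairs. For every $k\ge 2$ there are binary acyclic nets of in-degree at most $k$ in which only a $2^{-\Omega(n)}$ fraction of the pairs is comparable. Nevertheless, every information preserving approximation of subexponential size over an invertible semiring orders a constant fraction of the pairs, and orders them as min+ does. This fraction tends to $1$ as $k$ grows. Size counts only the distinct values taken by each constraint, so the constraints may have any scope and may be arbitrarily hard to evaluate.

We first reduce invertible semirings to weighted constraints. This turns the detection of incomparability into a problem of linear separation. We then build nets for which separation needs exponentially many dimensions. Finally, we show that both the second parent and the assumption on the semiring are needed. We know of no earlier unconditional lower bound for this proposal.

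## 2 Formalisms and Measures of Approximation

### 2.1 Soft constraints

A *c-semiring* [Bistarelli et al., 1997] is a commutative semiring $\langle A,+,\times,\mathbf 0,\mathbf 1\rangle$ in which $a+a=a$ and $a+\mathbf 1=\mathbf 1$. We write $ab$ for $a\times b$, and $a\le b$ when $a+b=b$. Larger values are better. Both operations are monotone, $a+b$ is the least upper bound of $a$ and $b$, and $ab\le a$.

A c-semiring is *invertible* if $a\le b$ implies $a=bz$ for some $z$ [Bistarelli and Gadducci, 2006]. This is the subtraction that soft arc consistency uses to move costs between constraints [Cooper and Schiex, 2004]. The following semirings are invertible:

- all those with idempotent $\times$ (take $z=a$), including the classical, fuzzy and set-based semirings and the SLO semiring of Domshlak et al.;
- the probabilistic semiring, and the min+ semiring of nonnegative costs, with or without a cap on the total cost;
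- every Cartesian product of invertible semirings, finite or infinite, with the Pareto order.

A *soft constraint problem* (SCSP) is a finite list of constraints. We let a constraint be any function from outcomes to $A$. The value $\operatorname{val}(\alpha)$ of an outcome $\alpha$ is the product of the values that the constraints give it.

An *entry* is a constraint together with one of the values it takes, so each outcome uses one entry of each constraint. The *size* of an SCSP is its number of entries. For constraints given as tables, this is at most the number of tuples.

The definition covers auxiliary variables whose values are determined by the outcome, such as the parent variables in the SC-nets of Domshlak et al. It does not cover free auxiliary variables that must be eliminated by optimization.

### 2.2 CP-nets

All our CP-nets are acyclic and have $n$ features with domain $\{0,1\}$. For each assignment to its parents, each feature has a preferred value. An *improving flip* changes one feature to its preferred value. We say that the feature is *raised* if its new value is $1$, and *lowered* otherwise.

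We write $\alpha\preceq\beta$ if a sequence of improving flips leads from $\alpha$ to $\beta$, and $\alpha\prec\beta$ if also $\alpha\ne\beta$. The relation $\preceq$ is a partial order [Boutilier et al., 2004]. Fractions of pairs refer to two independent uniform outcomes.

An SCSP is

- an *approximation* of the net if $\alpha\preceq\beta$ implies $\operatorname{val}(\alpha)\le\operatorname{val}(\beta)$;
- *information preserving* if $\alpha\prec\beta$ implies $\operatorname{val}(\alpha)<\operatorname{val}(\beta)$;
- *exact* if $\alpha\preceq\beta$ is equivalent to $\operatorname{val}(\alpha)\le\operatorname{val}(\beta)$.

The min+ translation has size $2n$ and is information preserving [Domshlak et al., 2003, Theorem 3].

For example, take two features without parents, both preferring $1$. The outcomes $01$ and $10$ are incomparable, so no totally ordered semiring is exact. A product of two min+ semirings, one for each feature, is exact. We ask how far this gain extends.

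## 3 Invertibility and Linear Separation

A *capped weighting* of an SCSP consists of an integer $K\ge1$ and a nonnegative integer weight for each entry. The cost $W(\gamma)$ of an outcome is the minimum of $K$ and the total weight of its entries. The weighting is *compatible* if $\operatorname{val}(\gamma)\le\operatorname{val}(\gamma')$ implies $W(\gamma)\ge W(\gamma')$.

The next theorem says that an SCSP over an invertible semiring orders outcomes exactly as a Pareto combination of capped weightings does. The algebra follows the structure theory of hoops [Blok and Ferreirim, 2000]. We give a direct proof because we do not assume residuation.

**Theorem 1.** *Consider an SCSP over an invertible c-semiring. If $\operatorname{val}(\alpha)\not\le\operatorname{val}(\beta)$, then some compatible capped weighting has $W(\alpha)<W(\beta)$.*

We use a theorem of Chang [1959]; see also Cignoli et al. [2000]. An *MV-algebra* is a commutative monoid $(M,\oplus,o)$ with a map $x\mapsto x^*$ satisfying
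$$x^{**}=x,\qquad x\oplus o^*=o^*,\qquad (x^*\oplus y)^*\oplus y=(y^*\oplus x)^*\oplus x .$$
Its natural order puts $x$ below every $x\oplus z$. If this order is total, then $M$ is isomorphic to an interval $[0,e]$ of a totally ordered abelian group, with $x\oplus y=\min(e,x+y)$ and $x^*=e-x$.

**Proof:** Put $a=\operatorname{val}(\alpha)$ and $b=\operatorname{val}(\beta)$.

*A quotient.* By Zorn's lemma, choose a maximal multiplicatively closed set $F\ni\mathbf 1$ such that $fa\not\le b$ for all $f\in F$. Identify $x$ and $y$ when $fx\le y$ and $fy\le x$ for some $f\in F$. This equivalence respects both operations. In the quotient, $[x]\le[y]$ holds exactly when $fx\le y$ for some $f\in F$, so $[a]\not\le[b]$. The quotient is invertible: if $[x]\le[y]$, then writing $x=(x+y)z$ gives $[x]=[y][z]$.

If $[z]\neq[\mathbf 1]$ then $z\notin F$, so maximality gives $fz^ja\le b$ for some $f\in F$ and some $j$. We now work in the quotient and drop the brackets. Thus $a\not\le b$, but
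$$z\ne\mathbf 1\quad\Longrightarrow\quad z^ja\le b\ \text{ for all large } j. \tag{1}$$

*The elements above $a$.* Let $H=\{x:x\ge a\}$. We need three facts.

First, if $x\in H$ and $xz=x$, then $z=\mathbf 1$. Indeed, $a$ is a multiple of $x$, so $z^ja=a$ for every $j$, and (1) applies.

Second, $H$ is totally ordered. For $x,y\in H$, put $s=x+y$ and write $x=sx'$ and $y=sy'$. Then $s(x'+y')=s$, so $x'+y'=\mathbf 1$. If neither $x'$ nor $y'$ were $\mathbf 1$, then for large $j$ we would have
$$a=(x'+y')^{2j}a\le (x')^{j}a+(y')^{j}a\le b .$$
Hence $x=s$ or $y=s$.

Third, for each $x\in H$ there is a unique $x^*$ with $xx^*=a$, and it lies in $H$. A solution exists by invertibility, and every solution is at least $a$. Two solutions are therefore comparable, so they have the form $y$ and $yz$. Then $az=a$, and $z=\mathbf 1$.

*Additive costs.* On $H$ define $x\oplus y=xy+a$. This is a commutative monoid with unit $\mathbf 1$, since $(x\oplus y)\oplus z=xyz+a$. Also $x^{**}=x$, $\mathbf 1^*=a$ and $x\oplus a=a$. For the last axiom, we check that $(x^*\oplus y)^*\oplus y=\min(x,y)$.

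- If $y\le x$, then $x^*\oplus y=a$, and the expression equals $y$.
- If $x\le y$, write $x=yz$. Then $x^*yz=a$, so $x^*\oplus y=x^*y=z^*$, and the expression equals $z\oplus y=x$.

So $H$ is an MV-algebra. By invertibility, its natural order is the reverse of $\le$. Let $\kappa:H\to[0,e]$ be Chang's isomorphism.

For $x,y\in H$, we have $xy\in H$ exactly when $y\ge x^*$. For the forward direction, $a=xyz$ gives $x^*=yz\le y$, and the converse is monotonicity. The condition $y\ge x^*$ means $\kappa(x)+\kappa(y)\le e$, and in that case $\kappa(xy)=\kappa(x)+\kappa(y)$. By induction:

> (2) A product lies in $H$ if and only if all its factors lie in $H$ and their images under $\kappa$ sum to at most $e$. In that case the sum is the image of the product.

*Integer weights.* Call an entry *light* if its value lies in $H$. Each outcome that uses only light entries has a $\kappa$-sum. The outcome $\alpha$ is one of them, and its sum is $e$.

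Choose nonnegative integer weights for the light entries so that the total weights of these outcomes compare exactly as their $\kappa$-sums do. This asks for a solution of finitely many homogeneous weak and strict linear inequalities. If there were no rational solution, Motzkin's transposition theorem would give a nonnegative integer combination of them that reads $0>0$. That is impossible, because they hold in an ordered group. Scaling gives an integer solution.

Let $K$ be one more than the total weight of $\alpha$, and give weight $K$ to all other entries. By (2), $W(\gamma)<K$ exactly when the value of $\gamma$ lies in $H$, and on these outcomes $W$ reverses the order of the values. Since $H$ is closed upwards, $W$ is compatible. Finally, $W(\alpha)<K=W(\beta)$. $\Box$

To leave $\alpha$ and $\beta$ incomparable, an approximation must therefore separate everything above $\alpha$ from everything below $\beta$ by a linear function of the entries. We now describe a structure that prevents this.

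A distribution on $\mathbb F_2^m$ has *bias at most $2^{-r}$* if a random vector $\delta$ drawn from it satisfies $\bigl|\mathbb E\prod_{i\in I}(-1)^{\delta_i}\bigr|\le2^{-r}$ for every nonempty $I\subseteq[m]$. Fix such a distribution, with $r\le m$, and let $\Delta$ be its support. A *bridge* in a CP-net is a family of outcomes $\alpha_z,\gamma_z,\beta_z$, indexed by $z\in\mathbb F_2^m$, such that
$$\alpha_z\preceq\gamma_{z+\delta}\preceq\beta_z\qquad\text{for all } z\in\mathbb F_2^m,\ \delta\in\Delta .$$

**Lemma 1.** *Given a bridge and an approximation of size $t$ over an invertible c-semiring, there is a set $Y\subseteq\mathbb F_2^m$ of density at least $1-8(t+1)^24^{-r}$ such that $\operatorname{val}(\alpha_x)\le\operatorname{val}(\beta_y)$ for all $x,y\in Y$.*

The proof adapts the sign-rank argument of Forster [2002] and uses his normalization theorem. Take finitely many vectors in $\mathbb R^d$, at least $d$ in number, any $d$ of which are linearly independent. Then an invertible linear map, followed by scaling each vector to unit length, makes the average of $vv^{\mathsf T}$ equal to $I/d$.

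**Proof:** Put $d=t+1$. We may assume $d\le2^m$, since otherwise the empty set will do. Let $v_z\in\mathbb R^d$ be the indicator vector of the entries used by $\gamma_z$, followed by a $1$.

Call $(x,y)$ *bad* if $\operatorname{val}(\alpha_x)\not\le\operatorname{val}(\beta_y)$. For a bad pair, Theorem 1 gives a compatible weighting with $W(\alpha_x)<W(\beta_y)\le K$. Each $\gamma_{x+\delta}$ has cost at most $W(\alpha_x)$. This is below the cap, so its total weight is also at most $W(\alpha_x)$. Each $\gamma_{y+\delta}$ has total weight at least $W(\beta_y)$. Hence some vector $u$, depending on the pair, satisfies
$$\langle u,v_{x+\delta}\rangle>0>\langle u,v_{y+\delta}\rangle\qquad\text{for all }\delta\in\Delta. \tag{3}$$

Over all bad pairs these are finitely many strict inequalities, so they survive a small perturbation of the $v_z$ into general position. Apply Forster's theorem and transform each $u$ accordingly. We may then assume that all $v_z$ and all $u$ are unit vectors, and that $\mathbb E_z\,v_zv_z^{\mathsf T}=I/d$.

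Let $\Phi(z)=(v_z,\,v_zv_z^{\mathsf T})$, a vector of squared Euclidean norm $2$. Let $\bar\Phi(x)=\mathbb E_\delta\,\Phi(x+\delta)$. This averaging multiplies each nonconstant Fourier coefficient by a number of absolute value at most $2^{-r}$. By Parseval's identity,
$$\mathbb E_x\|\bar\Phi(x)-\mathbb E\Phi\|^2\le2\cdot4^{-r}.$$
Let $Y$ be the set of $x$ with $\|\bar\Phi(x)-\mathbb E\Phi\|<1/(2d)$. By Markov's inequality, it has the stated density.

Suppose that $x,y\in Y$ form a bad pair. Since $0<\langle u,v_{x+\delta}\rangle\le1$,
$$\langle u,\mathbb E_zv_z\rangle>\mathbb E_\delta\langle u,v_{x+\delta}\rangle-\frac1{2d}\ge\mathbb E_\delta\langle u,v_{x+\delta}\rangle^2-\frac1{2d}>\frac1d-\frac1{2d}-\frac1{2d}=0 .$$
The same computation with $y$ and $-u$ gives $\langle u,\mathbb E_zv_z\rangle<0$, a contradiction. $\Box$

## 4 Limits on Approximating CP-nets

Earlier work on approximation is mostly constructive. Besides min+, numerical approximations include UCP-nets [Boutilier et al., 2001], compact value functions [Brafman et al., 2004] and outcome ranks [Laing et al., 2019]. Wilson [2006] and Huelsman and Truszczynski [2020] give tractable approximations of other kinds, which are not presented as soft constraints.

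The closest negative result we know concerns general posets. Brightwell and Keller [2015], with a construction similar to that of Fox [2006], stack expander graphs to obtain posets with many incomparable pairs in which any two linear extensions nearly agree. Our bridges use expansion in the same spirit. Here, however, the poset must come from a CP-net of constant in-degree, and it must defeat an unlimited number of rankings at once.

**Theorem 2.** *For every $k\ge2$ there are constants $c>0$ and $p>0$, with $p\ge1-2^{20-k}$, for which the following holds. For every large $n$ there are a binary acyclic CP-net $N$, with $n$ features and in-degree at most $k$, and an asymmetric relation $R$ on its outcomes, such that:*

1. *At most a $2^{-cn}$ fraction of the pairs is comparable in $N$.*
2. *At least a $p$ fraction of the pairs is related by $R$, in one direction or the other.*
3. *Every approximation of $N$ of size at most $2^{cn}$ over an invertible c-semiring has $\operatorname{val}(\alpha)\le\operatorname{val}(\beta)$ for all but a $2^{-cn}$ fraction of the pairs $(\alpha,\beta)\in R$. If it is information preserving, the same holds with strict inequality.*

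The proof occupies Sections 4.1 to 4.3. The nets have $m=\Theta(n)$ *data* features, which can be raised only when a *key* unlocks them. A flipping sequence can use only a few keys, and these unlock too little to connect a typical pair. A single random key, however, unlocks enough to build a bridge.

### 4.1 Locks and keys

A key is a vector $s\in\mathbb F_2^h$. A *lock system* gives each $i\in[m]$ eight *positions* $j_1,\dots,j_8\in[h]$, possibly with repetitions. They define two linear forms, $s_{j_1}+\dots+s_{j_4}$ and $s_{j_5}+\dots+s_{j_8}$. The key $s$ *unlocks* $i$ if at least one of these forms is nonzero at $s$. Let $U(s)$ be the set of indices that $s$ unlocks.

Part (b) below treats small and large parities separately, as in Naor and Naor [1993]. It uses sparse forms for the small ones, as in Mossel et al. [2006].

**Lemma 2.** *For every $L\ge1$ there is $\lambda>0$ with the following property. Let $\sigma>0$ be small enough, let $m$ be large, and put $h=\lfloor\sigma m\rfloor$ and $r=\lfloor h^2/(200m)\rfloor$. Then there is a lock system such that:*

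*(a) For every $Z\subseteq[h]$ with $|Z|\ge h/32$ and every $L$ keys, at least $\lambda m$ indices have all their positions in $Z$ and are unlocked by none of the keys.*

*(b) There is a distribution on $\mathbb F_2^m$ of bias at most $2^{-r}$ such that every $\delta$ in its support $\Delta$ satisfies $\{i:\delta_i=1\}\subseteq U(s)$ for some key $s$.*

**Proof:** Choose all positions independently and uniformly.

Fix $Z$ and $L$ keys. A form has its four positions in $Z$ with probability at least $32^{-4}$. Given this, its vector of values on the keys is a sum of two independent, identically distributed elements of $\mathbb F_2^L$. So that vector is zero with probability at least $2^{-L}$. Each index thus qualifies, independently of the others, with probability at least $2\lambda:=32^{-8}4^{-L}$. By a Chernoff bound and a union bound, (a) fails with probability at most $2^{(L+1)h}e^{-\lambda m/4}$. This tends to $0$ when $\sigma$ is small.

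Next, $j$ given forms sum to zero only if their $4j$ positions can be split into pairs of equal positions. This has probability at most $(4j-1)!!\,h^{-2j}\le(2j/h)^{2j}$. So the probability that some set of at most $2r$ forms is linearly dependent is at most
$$\sum_{j=1}^{2r}\binom{2m}{j}\Bigl(\frac{2j}h\Bigr)^{2j}\le\sum_{j=1}^{2r}\Bigl(\frac{8emj}{h^2}\Bigr)^j\le\sum_{j\ge1}4^{-j}=\frac13 .$$
Fix a system that satisfies (a) and has no such dependency. For a uniform key $s$, any $r$ of the events $i\in U(s)$ are then independent, each with probability $3/4$.

Draw $s$ uniformly. Put $\delta_i=0$ outside $U(s)$. Inside $U(s)$, put $\delta_i=1$ independently with probability $2/3$. The conditional mean $\xi_i=\mathbb E[(-1)^{\delta_i}\mid s]$ is $1$ outside $U(s)$ and $-1/3$ inside. Hence $\mathbb E\xi_i=0$ and $\mathbb E|\xi_i|=1/2$.

The bias on a set $I$ is $|\mathbb E\prod_{i\in I}\xi_i|$. It is $0$ if $1\le|I|\le r$. If $|I|>r$, keep $r$ of the factors $|\xi_i|$ and bound the others by $1$, which gives $2^{-r}$. $\Box$

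In both constructions below, a key bit is stored in a pair of *key features*. The pair *shows* $0$ in state $(1,0)$, shows $1$ in state $(0,1)$, and shows nothing otherwise. During a period in which neither feature is lowered, the pair shows at most one of the two values. This device comes from the NP-hardness proofs for dominance [Boutilier et al., 2004].

### 4.2 Nets with many parents

**Proof of Theorem 2 for $k\ge21$:** Let $g=k-16$, $L=2^{g-1}$ and $m=\lfloor n/4\rfloor$. Take a lock system from Lemma 2, with a small constant $\sigma$. The net has three kinds of features.

- *Clock features* $C_1,\dots,C_g$. The *time* $\tau$ is the $g$-bit integer whose $j$th most significant bit is $C_1+\dots+C_j \bmod 2$. Feature $C_j$ has parents $C_1,\dots,C_{j-1}$ and prefers the value that makes this bit $1$.
- *Key features.* There are $h$ pairs, and enough spare key features to bring the total number of features to $n$. Each has the clock features as parents and prefers the value $\tau\bmod2$.
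- *Data features* $D_1,\dots,D_m$. Feature $D_i$ prefers $1$ exactly when $\tau$ is odd, the pairs at all its positions show values, and these values unlock $i$. It has at most $g+16=k$ parents.

Flipping $C_j$ complements bits $j,\dots,g$ of $\tau$. So every improving clock flip increases the time. The flip at the least significant zero bit increases it by exactly one.

*Few pairs are comparable.* While the time stays at one odd value, no key feature is lowered. All data features raised during that period are therefore unlocked by one key. There are $L$ odd times. So if $\alpha\preceq\beta$, some $L$ keys together unlock every $i$ for which $D_i$ is $0$ in $\alpha$ and $1$ in $\beta$. By Lemma 2(a) with $Z=[h]$,
$$\Pr[\alpha\preceq\beta]\le2^{Lh}(3/4)^{\lambda m}.$$
This is $2^{-\Omega(n)}$ for small $\sigma$.

*The relation.* Let $(\alpha,\beta)\in R$ when $\tau(\beta)\ge\tau(\alpha)+6$. The time of a uniform outcome is uniform. So $R$ relates at least a fraction $1-11\cdot2^{-g}\ge1-2^{20-k}$ of the pairs.

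*The bridge.* Fix the two times $\tau(\alpha)$ and $\tau(\beta)$ of a pair in $R$. Let $\tau_0$ be the least even number greater than $\tau(\alpha)$, so that $\tau_0+4\le\tau(\beta)$. Writing outcomes as (time, key features, data), put
$$\alpha_z=(\tau_0,\vec0,z),\qquad\gamma_z=(\tau_0+2,\vec0,z),\qquad\beta_z=(\tau_0+4,\vec1,z).$$
Let $\delta\in\Delta$, with a key $s$ as in Lemma 2(b). For $\tau\in\{\tau_0,\tau_0+2\}$, the following improving flips lead from $(\tau,\vec0,z)$ to $(\tau+2,\vec1,z+\delta)$.

1. Advance the time by one, and raise one feature in each pair so that the pairs show $s$.
2. Raise each $D_i$ with $\delta_i=1$ and $z_i=0$.
3. Raise the remaining key features, and advance the time by one.
4. Lower each $D_i$ with $\delta_i=1$ and $z_i=1$.

At an even time, any key feature can be lowered. Hence $\alpha_z\preceq\gamma_{z+\delta}\preceq\beta_z$, and we have a bridge.

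*Conclusion.* Let $\alpha$ and $\beta$ have the fixed times, and data $x$ and $y$. Advancing the time and then lowering the key features gives $\alpha\prec\alpha_x$. Lowering the appropriate key features and then advancing the time gives $\beta_y\preceq\beta$. If $x$ and $y$ lie in the set $Y$ of Lemma 1, then
$$\operatorname{val}(\alpha)\le\operatorname{val}(\alpha_x)\le\operatorname{val}(\beta_y)\le\operatorname{val}(\beta). \tag{4}$$
The first inequality is strict if the approximation is information preserving.

Given the times, $x$ and $y$ are uniform. So (4) fails for at most a $16(t+1)^24^{-r}$ fraction of $R$, where $t$ is the size of the approximation. Since $r=\Omega(n)$, all three claims hold for a small enough $c$. $\Box$

### 4.3 Nets with two parents

With only two parents, the locks must be computed by intermediate features. These have arbitrary values in a random outcome, so the net must be able to reset them without unlocking the data.

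**Proof of Theorem 2 for $2\le k\le20$:** Let $G=2^{13}$, $q=4G+2$ and $m=\lfloor n/(G+6)\rfloor$. Take a lock system from Lemma 2 with $L=2$ and a small constant $\sigma$. The net has the following features, each with at most two parents.

- A *switch* $P$, which has no parents and prefers $0$.
- A *chain* $O_1,\dots,O_q$. Here $O_1$ prefers $0$, and each later $O_j$ prefers the value of $O_{j-1}$.
- A *tick* $T$, which prefers the value $P\vee O_q$.
- Two *banks* of $h$ pairs of key features, each of which prefers the value of $T$. Spare key features, counted in the second bank, bring the total to $n$.
- For each $i$, its own formula $F_i$, stating that the key in the first bank or the key in the second bank unlocks $i$. We write it in disjunctive normal form, with AND and OR gates of fan-in two. Each leaf is a gate that tests whether a given pair shows a given value. Every gate is a feature that prefers the result of its test or operation. There are at most $G$ gates in $F_i$, numbered so that each comes after its inputs.
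- Data features $D_i$. Each prefers $1$ exactly when $P$ and the output gate of $F_i$ are both $1$.

We use one observation repeatedly. When no pair shows a value, all gates can be brought to $0$ in increasing order.

*Few pairs are comparable.* Consider an improving sequence starting at $\alpha$. Data features can be raised only in the initial segment, possibly empty, in which $P=1$. In this segment $T$ is never lowered, so a key feature that starts at $0$ is never lowered either.

Let $Z$ be the set of positions at which both banks have state $(0,0)$ in $\alpha$. Each pair at such a position shows at most one value during the segment. Extend the values shown to two keys $s^1,s^2$.

Suppose that all positions of $i$ lie in $Z$ and that all gates of $F_i$ start at $0$. By induction along the segment, a gate of $F_i$ can become $1$ only if it evaluates to $1$ on $s^1,s^2$. So $D_i$ can be raised only if one of these keys unlocks $i$.

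Now take $\alpha$ and $\beta$ at random. Each position lies in $Z$ independently with probability $1/16$, so $|Z|\ge h/32$ except with probability at most $e^{-h/128}$. Condition on key features of $\alpha$ for which this holds. Let $E_i$ be the event that $D_i$ and all gates of $F_i$ are $0$ in $\alpha$, while $D_i$ is $1$ in $\beta$. These events are independent, and each has probability at least $2^{-G-2}$.

If $\alpha\preceq\beta$, then for some two keys, $E_i$ fails at all of the indices given by Lemma 2(a). Therefore
$$\Pr[\alpha\preceq\beta]\le e^{-h/128}+2^{2h}\bigl(1-2^{-G-2}\bigr)^{\lambda m},$$
which is $2^{-\Omega(n)}$ for small $\sigma$.

*The relation.* Let $\omega$ be the chain state $(1,0,1,0,\dots,1,0)$. Let $(\alpha,\beta)\in R$ when

- $\alpha$ has $P=1$, $T=0$ and chain $\omega$, and
- $\beta$ has $P=0$, $T=0$ and chain $\vec0$.

This relation is asymmetric and relates a fraction $p=2^{-2q-3}$ of the pairs.

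*The bridge.* The outcomes $\alpha_z,\gamma_z,\beta_z$ all have $P=T=1$, chain $\omega$, all gates $0$, and data $z$. Their two banks are $(\vec0,\vec0)$, $(\vec1,\vec0)$ and $(\vec1,\vec1)$ respectively.

Let $\delta\in\Delta$, with key $s$. We add $\delta$ to the data while taking one bank from $\vec0$ to $\vec1$, as follows.

1. Make this bank show $s$. In increasing order, raise each gate that prefers $1$.
2. Raise the data features that must change from $0$ to $1$.
3. Raise the rest of the bank, and bring all gates to $0$.
4. Lower the data features that must change from $1$ to $0$.

Doing this with each bank in turn gives $\alpha_z\preceq\gamma_{z+\delta}\preceq\beta_z$.

*Entering and leaving the bridge.* Let $(\alpha,\beta)\in R$ have data $x$ and $y$. From $\alpha$, bring the key features and then the gates to $0$, and raise $T$. This shows $\alpha\prec\alpha_x$.

To go from $\beta_y$ to $\beta$, we leave the data alone. First lower $P$, then $T$, then all key features.

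A *sweep* gives $O_q,O_{q-1},\dots,O_1$ their preferred values, in that order. It shifts the chain by one place. Starting from $\omega$, each of $q$ successive sweeps changes $O_q$, and the last leaves the chain at $\vec0$. Since $P=0$, the tick can follow $O_q$. We thus have $q/2=2G+1$ *pulses*, in each of which $T$ is raised and then lowered.

For $\ell=G,G-1,\dots,1$, we fix gate $\ell$ of every formula that has one.

1. During one pulse, make all pairs show $0$, bring the leaves numbered at most $\ell$ that test for $0$ to value $1$, and return the key features to $0$.
2. During a second pulse, do the same for the leaves that test for $1$, with all pairs showing $1$.
3. All leaves numbered at most $\ell$ are now $1$. Bring the other gates numbered at most $\ell$ to $1$, in increasing order.
4. Bring all gates numbered below $\ell$ to $0$, in increasing order. Gate $\ell$ is now $1$ and prefers $0$. Lower it if it is $0$ in $\beta$, and never flip it again.

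In the last pulse, raise all key features and then lower those that are $0$ in $\beta$. We have reached $\beta$, so $\beta_y\preceq\beta$.

The data $x$ and $y$ of a uniform pair in $R$ are uniform. So Lemma 1 and (4) complete the proof as in Section 4.2. $\Box$

### 4.4 Comparison with min+ and with exact representations

**Corollary 1.** *For the nets and constants of Theorem 2, and large $n$:*

*(a) Every information preserving approximation of size at most $2^{cn}$ over an invertible c-semiring strictly orders at least a $p-2^{1-cn}$ fraction of all pairs in the same way as the min+ translation.*

*(b) There is $c'>0$, depending only on $k$, such that Theorem 2(3) holds for approximations with any number of constraints, each depending on at most $c'n$ features, over any invertible c-semiring.*

**Proof:** For (a), apply Theorem 2(3) both to the given approximation and to min+. For (b), multiply together the constraints that have the same scope. The resulting size is at most $\sum_{j\le c'n}\binom nj2^j$, which is at most $2^{cn}$ for small $c'$. $\Box$

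Part (b) covers the scheme from the introduction, even with terms on $c'n$ features. On almost every pair in $R$, none of the utility functions prefers $\alpha$ to $\beta$, although almost every such pair is incomparable.

The bound on size is optimal up to the constant in the exponent. A single constraint that maps $\alpha$ to $\{\gamma:\gamma\preceq\alpha\}$ is exact over the set-based semiring, and it has size $2^n$.

The hypothesis $k\ge2$ is also needed. The following statement is closely related to the linear-time dominance test for trees of Bigot et al. [2013].

**Theorem 3.** *Every binary acyclic CP-net of in-degree at most one has an exact SCSP of size $2n$ over a product of $n$ min+ semirings.*

**Proof:** Delete every arc on which the child's preference does not depend. Call a feature *violated* if it does not have its preferred value. Let $\pi_X(\alpha)$ count the violated features on the path from the root to $X$, including both ends. The vector $\pi(\alpha)$ determines $\alpha$. It is a sum of $n$ two-valued constraints: a violated feature adds $1$ in its own coordinate and in those of its descendants.

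An improving flip of $X$ lowers $\pi_X$ by $1$, lowers the coordinate of each descendant by $0$ or $2$, and changes no other coordinate. So $\alpha\preceq\beta$ implies $\pi(\alpha)\ge\pi(\beta)$ in every coordinate.

Conversely, suppose that $\pi(\alpha)\ge\pi(\beta)$ and $\alpha\ne\beta$. Among the features with $\pi_X(\alpha)>\pi_X(\beta)$, choose one that maximizes $\pi_X(\alpha)$ and, subject to this, is nearest its root. Then $X$ is violated in $\alpha$, since otherwise it would have a parent that is a better choice. No child of $X$ is violated, since such a child would also be a better choice. So flipping $X$ is improving, lowers $\pi_X$ by $1$, and changes no other coordinate. Repeating this step leads to $\beta$. $\Box$

Finally, some assumption on the semiring is unavoidable, because an unrestricted semiring can hide the whole order in its operations.

**Theorem 4.** *Every binary acyclic CP-net has an exact SCSP of size $2n$, with unary constraints, over some finite c-semiring.*

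**Proof:** For partial assignments $u$ and $v$, write $u\sqsubseteq v$ if $u$ extends $v$, or if $u$ is an outcome and $u\preceq\gamma$ for some outcome $\gamma$ that extends $v$. This is a preorder, and on outcomes it coincides with $\preceq$.

Let $uv$ be the union of $u$ and $v$ when their domains are disjoint, and leave it undefined otherwise. If $u\sqsubseteq v$ and $uw$ is defined, then $vw$ is defined and $uw\sqsubseteq vw$. This is clear when $u$ extends $v$, and in the other case $w$ is empty.

Take the downward closed sets of partial assignments, with union as $+$. Let $S\times S'$ be the downward closure of the defined products $uv$ with $u\in S$ and $v\in S'$. By the property just shown, $\times$ is associative. It is commutative and distributes over union, and the empty set serves as $\mathbf 0$. Since $uv\sqsubseteq u$, the set of all partial assignments serves as $\mathbf 1$. So this is a c-semiring.

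Let the constraint on feature $X$ map the value $x$ to the downward closure of the assignment $X=x$. By the same property, $\operatorname{val}(\alpha)$ is the downward closure of $\alpha$, which is $\{\gamma:\gamma\preceq\alpha\}$. $\Box$

The table summarizes the worst case for binary acyclic nets, with $k$ fixed. The last column gives the fraction of all pairs that are incomparable but are ordered or tied by the best approximation of subexponential size.

| In-degree | Semirings | Size needed for exactness | Pairs wrongly compared |
|---|---|---|---|
| $1$ | invertible | at most $2n$ | none |
| $2\le k\le20$ | invertible | $2^{\Theta(n)}$ | $\Omega(1)$ |
| $k\ge21$ | invertible | $2^{\Theta(n)}$ | at least $1-2^{20-k}-o(1)$ |
| any | unrestricted | at most $2n$ | none |

## 5 Future Work

Our constants are very small, especially for two parents, and the nets are designed to be hard. The results therefore do not rule out gains from partial orders on small or typical nets. Polytrees lie between the forests of Theorem 3 and the nets of Theorem 2, and we do not know whether they have exact representations of polynomial size over invertible semirings. It would also be useful to know what can be achieved with free auxiliary variables, or with natural semirings that do not embed in invertible ones.
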